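# A Simple Proof of Exact Recovery for Double Hankel Spectral Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Wu showed that minimizing the nuclear norm of a double Hankel matrix recovers an incoherent sum of $K$ undamped sinusoids of length $N$ from $O(K\log^4N)$ random samples. Their argument constructs a dual certificate by the golfing scheme. We give a short, self-contained proof that needs neither this construction nor matrix concentration. We show deterministically that every descent direction, once reweighted, has a small atomic norm with respect to windowed sinusoids. Hoeffding's inequality and a union bound then show that no such nonzero vector vanishes on the sampling set. The same proof gives stability under bounded noise and shows that one sampling set serves all incoherent signals. A refinement covers arbitrary dimension and saves a logarithmic factor.

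## I. Introduction

In spectral compressed sensing, a sum of a few sinusoids is to be reconstructed from some of its uniformly spaced samples. The undamped signal model is
$$
y^o_n=\sum_{k=1}^K s_kz_k^{\,n-1},\qquad |z_k|=1,\quad s_k\neq0,\quad n=1,\dots,N. \tag{1}
$$
The poles $z_k$ and amplitudes $s_k$ are unknown, and $y_n^o$ is observed only for $n$ in a set $\Omega$ of size $M\le N$.

The Hankel matrix of such a signal has rank at most $K$. Chen and Chi [2] proposed to minimize its nuclear norm, a method called enhanced matrix completion (EMaC). To exploit the condition $|z_k|=1$, Yang and Wu [1] appended the Hankel matrix of the conjugated and reversed signal, obtaining doubly enhanced matrix completion (DEMaC). Their main result [1, Theorem 2] is that DEMaC recovers an incoherent signal with high probability from $O(K\log^4N)$ random samples.

The proof of that result adapts seven lemmas of [2]. It establishes a near-isometry on a tangent space, divides the samples into $O(\log N)$ batches, and builds a dual certificate batch by batch while controlling the iterates in several norms.

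### A. Main Contributions of This Paper

Our first contribution is a proof of [1, Theorem 2] with the same hypotheses, sample size and probability, in which none of these steps occurs. The key observation is a deterministic inequality (Lemma 2): any perturbation that does not increase the DEMaC objective is, after reweighting, approximately sparse in a dictionary of windowed sinusoids. The only probabilistic result that we cite is the scalar Hoeffding inequality.

Second, because the dictionary does not depend on the signal, the guarantee holds for all incoherent signals simultaneously. The bounded-noise result [1, Theorem 3] follows from the same estimate.

Finally, we extend the argument to any dimension and reduce $\log^4N$ to $\log^3N$. The main proof does not depend on this extension.

### B. Related Work

The closest earlier proofs are those of [1] and [2], which use the golfing scheme of Gross [3]. Li, Lu and You [4] recently treated Hankel matrices on general index sets and obtained a stronger noise bound than [2]. Their proof also uses a near-isometry on the tangent space and a dual certificate. The guarantees in [1], [2], [4] concern a signal fixed before $\Omega$ is drawn.

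Descent directions and atomic norms are standard tools for Gaussian measurements [5]. Cai, Qu, Xu and Ye [6] analyzed Hankel nuclear norm minimization in that setting, and the lifted restricted isometry property of [7] is also established for Gaussian measurements. These results do not cover the sampling of entries. The descent and golfing approaches are compared in [8].

Several of our ingredients are known. The subgradient inequality in Lemma 1 is the usual one in matrix completion [9]. Maximal row and column norms were used in [10], and their relation to weighted anti-diagonal sums appears in [2] and [4]. Lemma 3 applies Maurey's empirical method [11], which underlies the restricted isometry bounds for partial Fourier matrices [12]–[14]. It is a one-sided variant of [14, Theorem 3.1] that needs no chaining, and its proof follows the pattern of the margin bound in [15]. The dyadic splitting in the Appendix is suggested by Peller's description of trace class Hankel operators [16]. To our knowledge, the new step is the deterministic reduction of Hankel completion to this Fourier sampling argument.

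### C. Notation and Organization

We write $[N]=\{1,\dots,N\}$ and $L=1+\log N$, so that $\sum_{r\le N}1/r\le L$. Vectors and matrices carry the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^HY)$. The spectral, nuclear and Frobenius norms are $\|X\|$, $\|X\|_\star$ and $\|X\|_{\rm F}$. The largest Euclidean norm of a row or column of $X$ is $\|X\|_{\infty,2}$. The operator $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

Section II states the theorem and Section III proves it. Section IV gives the extension, whose proof is in the Appendix. Section V concludes.

## II. Double Hankel Model and Convex Relaxation

### A. Low Rank Double Hankel Model

Let $N_1+N_2=N+1$. For $y\in\mathbb C^N$, let $\mathcal Hy$ be the $N_1\times N_2$ matrix with $(j,l)$ entry $y_{j+l-1}$. Define
$$
\mathcal JX=J_1\overline XJ_2,\qquad \mathcal H_{\rm D}y=[\,\mathcal Hy\mid\mathcal J\mathcal Hy\,],
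$$
where $J_1,J_2$ are the reversal matrices of orders $N_1,N_2$. The map $\mathcal J$ is a real-linear involution that preserves the inner product and all the matrix norms above.

For $j=1,2$, let $A_j$ be the $N_j\times K$ matrix with $(n,k)$ entry $z_k^{n-1}$. Since $\overline{y^o_{N+1-n}}=\sum_k\overline{s_k}z_k^{1-N}z_k^{n-1}$, we have
$$
\mathcal H_{\rm D}y^o=A_1\operatorname{diag}(s_k)\,\tilde A_2^T,\qquad
\tilde A_2=\begin{bmatrix}A_2\\A_2\Theta\end{bmatrix}, \tag{2}
$$
where $\Theta=\operatorname{diag}(z_k^{1-N}\overline{s_k}/s_k)$ is unitary.

The DEMaC program is
$$
\min_y\|\mathcal H_{\rm D}y\|_\star\quad\text{subject to}\quad\mathcal P_\Omega(y-y^o)=0. \tag{3}
$$
Given noisy data $\tilde y$ with $\|\mathcal P_\Omega(\tilde y-y^o)\|_2\le\eta$, Noisy-DEMaC uses the constraint $\|\mathcal P_\Omega(y-\tilde y)\|_2\le\eta$ instead.

### B. Theoretical Guarantee With Compressive Sampling

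The incoherence property of [1], with parameter $\mu_1$, reads
$$
\lambda_{\min}(A_1^HA_1)\ge\frac{N_1}{\mu_1},\qquad
\lambda_{\min}(\tilde A_2^H\tilde A_2)\ge\frac{2N_2}{\mu_1}. \tag{4}
$$
Put
$$
c_s=\max\Big\{\frac N{N_1},\frac N{2N_2}\Big\},\qquad \nu=\frac{\mu_1c_sK}{N}.
$$
Note that $c_s\ge1$, and that (4) forces $\mu_1\ge1$.

**Theorem 1.** *Let $\Omega$ be a uniformly random subset of $[N]$ of size*
$$
M>c_1\mu_1c_sK\log^4N,\qquad c_1=4\times10^6. \tag{5}
$$
*With probability exceeding $1-N^{-2}$, the following hold for all signals $y^o$ that satisfy (1) and (4).*

*(a) The unique solution of DEMaC is $y^o$.*

*(b) Every solution $\hat y$ of Noisy-DEMaC satisfies $\|\mathcal H\hat y-\mathcal Hy^o\|_{\rm F}\le6N^2\eta$.*

For a single signal, part (a) is [1, Theorem 2]. For $N\ge2$, part (b) implies the bound $5N^3\eta$ of [1, Theorem 3]. We have not optimized the constants.

## III. New Proof of the Theoretical Guarantee

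### A. Problem Reformulation

Call $h\in\mathbb C^N$ a *descent direction* if
$$
\|\mathcal H_{\rm D}(y^o+h)\|_\star\le\|\mathcal H_{\rm D}y^o\|_\star \tag{6}
$$
for some $y^o$ satisfying (1) and (4). Part (a) says that no nonzero descent direction vanishes on $\Omega$.

A *windowed sinusoid*, or atom, is a vector in $\mathbb C^N$ whose $n$th entry is $\zeta z^{n-1}$ on an interval $T\subseteq[N]$ and zero elsewhere, with $|\zeta|=|z|=1$. The set $\mathcal A$ of atoms is compact and symmetric and spans $\mathbb C^N$. Its convex hull is therefore the unit ball of a norm $\|\cdot\|_{\mathcal A}$. By duality,
$$
\|u\|_{\mathcal A}=\max_{\|g\|^*_{\mathcal A}\le1}\langle g,u\rangle,\qquad
\|g\|_{\mathcal A}^*=\max_{T,\ |z|=1}\Big|\sum_{n\in T}g_nz^{n-1}\Big|. \tag{7}
$$

Call an $N_1\times N_2$ matrix $W$ *admissible* if $\|W\|\le1$ and every row or column $x$ of $W$ satisfies $|\sum_jx_jz^{j-1}|\le1$ whenever $|z|=1$. If $W$ is admissible, so is $\mathcal JW$. Moreover,
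$$
\|g\|_{\mathcal A}^*\le1\quad\Longrightarrow\quad\mathcal Hg\text{ is admissible}. \tag{8}
$$
Indeed, the rows and columns of $\mathcal Hg$ are segments of $g$. Also, $(\mathcal Hg)x$ is a segment of the convolution of $g$ with the reversal of $x$, and Parseval's identity bounds the norm of that convolution by $\|x\|_2$.

### B. Atomic Norm of Descent Directions

The first lemma is the only place where incoherence is used.

**Lemma 1.** *If $h$ is a descent direction and $W$ is admissible, then there is a matrix $F$ with*
$$
\langle W,\mathcal Hh\rangle\le\langle F,\mathcal Hh\rangle,\qquad\|F\|_{\infty,2}\le6\sqrt\nu .
$$

*Proof.* Take $y^o$ as in (6), and let $Y=\mathcal H_{\rm D}y^o=U\Lambda V^H$ be a compact singular value decomposition. By (2) and (4), $P=UU^H$ and $Q=VV^H$ are the projections onto the ranges of $A_1$ and $B=\overline{\tilde A_2}$. For any vector $x$,
$$
\|Px\|_2^2=x^HA_1(A_1^HA_1)^{-1}A_1^Hx\le\frac{\mu_1K}{N_1}\|A_1^Hx\|_\infty^2 .
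$$
The same computation applies to $Q$, so
$$
\|Px\|_2\le\sqrt\nu\,\|A_1^Hx\|_\infty,\qquad\|Qx\|_2\le\sqrt\nu\,\|B^Hx\|_\infty . \tag{9}
$$
The entries of $A_1$ and $B$ have modulus one. Applying (9) to coordinate vectors shows that the rows of $U$ and $V$ have norm at most $\sqrt\nu$.

Put $D=\frac12[\,W\mid\mathcal JW\,]$. By admissibility, $\|D\|\le1$ and all entries of $A_1^HD$ and $DB$ have modulus at most one. Applying (9) to the columns of $D$ and $D^H$ shows that the columns of $PD$ and the rows of $DQ$ have norm at most $\sqrt\nu$.

With $D_\perp=(I-P)D(I-Q)$, we have
$$
D-D_\perp=DQ+PD(I-Q)=PD+(I-P)DQ .
$$
In the first sum, both terms have rows of norm at most $\sqrt\nu$. In the second, both have columns of norm at most $\sqrt\nu$. Since $\|UV^H\|_{\infty,2}\le\sqrt\nu$, the matrix $E=UV^H+D_\perp$ satisfies
$$
\|D-E\|_{\infty,2}\le3\sqrt\nu .
$$

The two summands of $E$ have orthogonal row spaces and orthogonal column spaces. Hence $\|E\|\le1$ and $\langle E,Y\rangle=\|Y\|_\star$, and (6) gives
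$$
\langle E,\mathcal H_{\rm D}h\rangle\le\|Y+\mathcal H_{\rm D}h\|_\star-\|Y\|_\star\le0 .
$$
Writing $D-E=[\,F_1\mid F_2\,]$, we conclude that
$$
\langle W,\mathcal Hh\rangle=\langle D,\mathcal H_{\rm D}h\rangle\le\langle D-E,\mathcal H_{\rm D}h\rangle=\langle F_1+\mathcal JF_2,\mathcal Hh\rangle .
$$
Take $F=F_1+\mathcal JF_2$. $\square$

The entry $h_n$ occurs $\omega_n=\min\{n,N+1-n,N_1,N_2\}$ times in $\mathcal Hh$. We use these multiplicities as weights.

**Lemma 2.** *If $h$ is a descent direction and $u_n=\omega_nh_n$, then*
$$
\|u\|_{\mathcal A}^2\le72\,\nu L\,\|u\|_2^2 .
$$

*Proof.* Choose $g$ attaining the first maximum in (7). By (8), Lemma 1 applies to $W=\mathcal Hg$. Together with the Cauchy–Schwarz inequality, it gives
$$
\|u\|_{\mathcal A}=\langle\mathcal Hg,\mathcal Hh\rangle\le\langle F,\mathcal Hh\rangle
\le\Big(\sum_{j,l}\frac{|F_{jl}|^2}{\omega_{j+l-1}}\Big)^{1/2}\|u\|_2 ,
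$$
because $\sum_{j,l}\omega_{j+l-1}|h_{j+l-1}|^2=\|u\|_2^2$.

If $N_1\le N_2$, then $\omega_{j+l-1}\ge\min\{j,N_1+1-j\}$. Summing row by row bounds the sum in parentheses by
$$
36\nu\sum_{j=1}^{N_1}\frac1{\min\{j,N_1+1-j\}}\le72\nu L .
$$
If $N_1>N_2$, sum column by column instead. $\square$

### C. Random Sampling of Vectors With Small Atomic Norm

We use Hoeffding's inequality [17] in the following form. The average of $m$ independent random variables in $[-1,1]$ differs from its expectation by more than $\epsilon$ with probability at most $2e^{-m\epsilon^2/2}$.

**Lemma 3.** *With probability at least $1-N^{-3}$, every $u\in\mathbb C^N$ with*
$$
3000\,NL^3\|u\|_{\mathcal A}^2\le M\|u\|_2^2 \tag{10}
$$
*satisfies $\|u\|_2\le3\sqrt{NL}\,\max_{n\in\Omega}|u_n|$.*

*Proof.* Call an atom a *grid atom* if $\zeta$ and $z$ are $N^2$-th roots of unity. There are at most $N^6$ grid atoms. Rounding $\zeta$ and $z$ to the nearest such roots changes each entry of an atom by at most $\pi/N$.

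For $r\in[N]$, put $m_r=\lfloor Mr/(10NL)\rfloor$. For each $r$ with $m_r\ge1$ and each average $v$ of $m_r$ grid atoms (repetitions allowed), fix a set $S_r(v)$ of $r$ indices at which $|v_n|$ is largest. The probability that $\Omega$ misses this set is at most
$$
(1-r/N)^M\le e^{-Mr/N}\le N^{-10m_r}.
$$
There are at most $N^{6m_r}$ such averages. By a union bound over $v$ and $r$, with probability at least $1-N\cdot N^{-4}$, the set $\Omega$ meets every $S_r(v)$. Fix such an $\Omega$.

Let $u\ne0$ satisfy (10), scaled so that $\|u\|_{\mathcal A}=1$. Order the moduli of its entries as $1\ge\tau_1\ge\dots\ge\tau_N$. Choose $r$ to maximize $r\tau_r^2$, and put $\tau=\tau_r$. Then
$$
\|u\|_2^2\le\sum_{j=1}^N\frac{r\tau^2}j\le Lr\tau^2, \tag{11}
$$
so (10) gives $Mr\tau^2\ge3000NL^2$. Since $\tau\le1$ and $Mr\le N^2$, it follows that
$$
m_r\ge\frac{150L}{\tau^2},\qquad\frac\pi N\le\frac\tau{12}.
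$$

As a convex combination of atoms, $u$ is the expectation of a random atom. Average $m_r$ independent copies of this atom. The probability that some real or imaginary part of the average differs from that of $u$ by more than $\tau/6$ is at most
$$
4Ne^{-m_r\tau^2/72}\le4Ne^{-2L}<1 .
$$
Hence some average of $m_r$ atoms is entrywise within $\sqrt2\,\tau/6<\tau/4$ of $u$. Rounding its atoms gives an average $v$ of $m_r$ grid atoms with $\|v-u\|_\infty\le\tau/3$.

At least $r$ entries of $v$ have modulus at least $2\tau/3$, so all the entries indexed by $S_r(v)$ do. Any $n\in\Omega\cap S_r(v)$ therefore has $|u_n|\ge\tau/3$. The claim follows from (11) and $r\le N$. $\square$

### D. Proof of Theorem 1

For $N=1$ the whole signal is observed, and for $N=2$ condition (5) cannot hold. Assume $N\ge3$, so that $L\le2\log N$, and work on the event of Lemma 3.

Let $h$ be a descent direction and put $u_n=\omega_nh_n$. By (5),
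$$
3000NL^3\cdot72\nu L=216000\,\mu_1c_sKL^4\le M,
$$
so Lemma 2 implies (10). Since $1\le\omega_n\le N$ and $L\le N$, Lemma 3 gives
$$
\|\mathcal Hh\|_{\rm F}\le\|u\|_2\le3N^2\max_{n\in\Omega}|h_n| . \tag{12}
$$

The signal $y^o$ is feasible for both programs, so for any minimizer $\hat y$ the error $h=\hat y-y^o$ is a descent direction. For DEMaC the maximum in (12) is zero, which proves (a). For Noisy-DEMaC it is at most $2\eta$, which proves (b). $\square$

## IV. Extension to Dimension Two and Above

In dimension $d$, choose Hankel sizes $p_i\times q_i$ in coordinate $i$, and redefine
$$
N=\prod_{i=1}^d(p_i+q_i-1),\qquad N_1=\prod_{i=1}^dp_i,\qquad N_2=\prod_{i=1}^dq_i .
$$
Read $n,j,l$ as multi-indices and $z^{n-1}$ as $\prod_iz_i^{n_i-1}$, with $z$ on the $d$-dimensional torus. Then $\mathcal Hy$ is a $d$-level Hankel matrix, and (2) holds with
$$
\Theta=\operatorname{diag}\Big(\frac{\overline{s_k}}{s_k}\prod_iz_{k,i}^{\,2-p_i-q_i}\Big).
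$$
The program (3), the condition (4) and the definitions of $c_s$ and $\nu$ are unchanged. Put
$$
\kappa=\frac{\min\{N_1,N_2\}}{\prod_i\min\{p_i,q_i\}} .
$$

**Theorem 2.** *For each $d\ge1$ there is a constant $c(d)$ such that Theorem 1(a) holds in dimension $d$ with (5) replaced by*
$$
M>c(d)\,\kappa\,\mu_1c_sK\log^3N .
$$

We have $\kappa=1$ if $p_i\ge q_i$ for all $i$, or if $p_i\le q_i$ for all $i$. This includes every one-dimensional model and the two-dimensional choice simulated in [1]. The factor $\kappa$ is large only when the matrix is very tall in some coordinate and very wide in another, and we do not remove it in that case. The proof applies Lemmas 1 and 3 to dyadic blocks of the Hankel matrix and is given in the Appendix.

## V. Conclusion

We derived the recovery guarantee for DEMaC from a deterministic bound on descent directions and an elementary sampling lemma. The argument holds uniformly over incoherent signals and also covers bounded noise. It does not treat the sparse corruptions of [1, Theorem 4], and whether it can be adapted to them is left for future work.

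## Appendix

We prove Theorem 2. We may assume $N\ge2$, so that $L\le3\log N$.

### A. The Lemmas in Dimension $d$

Define atoms with boxes in place of intervals. The proofs of (8) and Lemma 1 are unchanged. In Lemma 3 there are now at most $N^{2d+4}\le N^{6d}$ grid atoms. The rounding error is still at most $\pi/N$, because $1+\sum_i(n_i-1)\le N$. Thus Lemma 3 and its proof hold with the constants $10$ and $3000$ replaced by $10d$ and $3000d$.

### B. Dyadic Blocks

Consider one coordinate, with sizes $p\times q$ and multiplicities $\omega_n=\min\{n,p+q-n,p,q\}$. Put
$$
\delta(j)=\min\{j,p+1-j,q\},\qquad\delta'(l)=\min\{l,q+1-l,p\}.
$$
If $(j,l)$ is the $b$th of the $\omega_n$ positions on the anti-diagonal $j+l-1=n$, then
$$
\min\{b,\omega_n+1-b\}\le\delta(j),\,\delta'(l)\le\omega_n . \tag{13}
$$
The lower bound holds because these positions occupy consecutive rows and columns. The upper bound follows from the formula for $\omega_n$.

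For integers $t\ge0$, define
$$
R_t=\{j:2^{t-2}\le\delta(j)<2^{t+1}\},\qquad C_t=\{l:2^{t-2}\le\delta'(l)<2^{t+1}\},
$$
and $\Delta_t=\{n:2^t\le\omega_n<2^{t+1}\}$. These sets have three properties.

1. Each $R_t$ is a union of at most two disjoint intervals, and each row lies in at most three of the $R_t$. The same holds for the $C_t$.
2. If $n\in\Delta_t$, at least half of the positions on anti-diagonal $n$ lie in $R_t\times C_t$. By (13), any other position has $\min\{b,\omega_n+1-b\}<\omega_n/4$.
3. The anti-diagonals in $\Delta_t$ meet at most $2^{t+2}\max\{1,p/q\}$ rows. Indeed, these rows have $\delta(j)<2^{t+1}$. There are at most $2^{t+2}$ such rows if $q\ge2^{t+1}$, and otherwise at most $p<2^{t+1}p/q$. Symmetrically, they meet at most $2^{t+2}\max\{1,q/p\}$ columns.

For a multi-index $t$, let $R_t,C_t,\Delta_t$ be the Cartesian products of these sets, and put $|t|=\sum_it_i$. The multiplicity $\omega_n$ is the product of the coordinate multiplicities.

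### C. Proof of Theorem 2

Let $h\ne0$ be a descent direction. Let $\omega_n^t$ count the occurrences of $h_n$ in the block $R_t\times C_t$ of $\mathcal Hh$, and put $u^t_n=\omega^t_nh_n$. Choose $g^t$ with $\|g^t\|_{\mathcal A}^*\le1$ and $\langle g^t,u^t\rangle=\|u^t\|_{\mathcal A}$. Let $W^t$ agree with $\mathcal Hg^t$ on $R_t\times C_t$ and vanish elsewhere, and put $W=\sum_tW^t$.

By (8) and property 1,
$$
|x^HWx'|\le\sum_t\|x_{R_t}\|_2\|x'_{C_t}\|_2\le3^d\|x\|_2\|x'\|_2 .
$$
Each row or column of $W$ is a sum of at most $6^d$ translated restrictions of the $g^t$ to boxes. Hence $6^{-d}W$ is admissible, and Lemma 1 gives
$$
\sum_t\|u^t\|_{\mathcal A}=\langle W,\mathcal Hh\rangle\le6^d\langle F,\mathcal Hh\rangle,\qquad\|F\|_{\infty,2}\le6\sqrt\nu .
$$

Split the last inner product according to the set $\Delta_t$ containing $j+l-1$. By property 3, applied to rows or to columns, the corresponding part of $F$ has squared Frobenius norm at most $36\nu\,4^d2^{|t|}\kappa$. By property 2, the corresponding part of $\mathcal Hh$ has squared Frobenius norm
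$$
\sum_{n\in\Delta_t}\omega_n|h_n|^2\le2^{-|t|}4^d\|u^t\|_2^2 .
$$
In particular, not all $u^t$ vanish. The Cauchy–Schwarz inequality now yields
$$
\sum_t\|u^t\|_{\mathcal A}\le6\cdot24^d\sqrt{\kappa\nu}\,\sum_t\|u^t\|_2 .
$$

Some nonzero $u^t$ therefore satisfies $\|u^t\|_{\mathcal A}^2\le36\cdot576^d\kappa\nu\|u^t\|_2^2$. If $c(d)$ is large enough, this vector satisfies (10) with $3000d$ in place of $3000$. On the event of Lemma 3 it does not vanish on $\Omega$, and so neither does $h$. $\square$
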